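# Interactive collaborative filtering for arbitrary user models: a tight quadratic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ players reconstruct their tastes by answering questions, called probes, and sharing the answers. Existing algorithms are designed for particular user models, such as binary grades or total orders. We determine how much collaboration can be guaranteed to save in an arbitrary model. Suppose that a lone player can learn any taste in the model with $R$ probes, with error proportional to the noise in her answers. If $\alpha n$ players have the same taste, then $\tilde O(\frac{R}{\alpha n}+\frac1\alpha)$ probes per player suffice. If their tastes only lie within distance $D$, then $\tilde O(\frac{R^2}{\alpha n}+\frac1\alpha)$ probes suffice for error $O(D)$. The square is necessary. We construct a family of total orders for which polylogarithmic probe complexity requires $\tilde\Omega(R^2)$ players, even when half of them nearly agree.

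*Keywords:* Collaborative filtering, Recommender systems, Active learning, Query complexity

## 1. Introduction

A recommendation system learns about its users by asking questions, and each user will answer only a few. Collaborative filtering rests on the hope that users of similar taste can divide the questions among themselves.

The interactive model [5,8,11] makes this precise. Each of $n$ players has an unknown vector of answers, her *taste*. A *probe* reveals one entry and posts it on a public billboard. A player is $(\alpha,D)$-*popular* if $\alpha n$ players have tastes within distance $D$ of hers. Nobody knows who these players are. The goal is to give every popular player her taste, up to $O(D)$ errors, with few probes per player.

Carmel and Patt-Shamir [9] introduced comparison probes, and with them tastes that have internal structure. A ranking of $m$ objects answers $\binom m2$ questions, but $O(m\log m)$ adaptively chosen questions determine it. They pointed out that it is unclear which structure real preferences have, and they treated three user models separately.

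Their work leads to a general question. A player can save probes by exploiting the structure of her taste, and she can save probes by sharing work with similar players. *Can the two savings always be combined?* The natural conjecture is a linear speed-up: what one player can learn with $R$ probes, $\alpha n$ similar players can learn with about $R/(\alpha n)$ probes each. We show that this is true when the players agree exactly and false when they agree approximately, and we find the bound that replaces it.

**Our contribution** A *user model* is any set of tastes. Suppose that it has a *robust learner* of cost $R$, that is, a one-player algorithm that makes $R$ probes and whose error is at most a constant times the noise in the answers. Up to polylogarithmic factors, we prove the following.

- **Exact agreement** (Theorem 3.2). For $D=0$, in every model, $\frac{R}{\alpha n}+\frac1\alpha$ probes per player suffice.
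- **Approximate agreement** (Theorem 4.7). For every $D>0$, in every model, $\frac{R^2}{\alpha n}+\frac1\alpha$ probes per player suffice for error $O(D)$. The bound depends neither on $D$ nor on the number of questions. The other players may have arbitrary tastes, inside or outside the model.
- **Tightness** (Theorem 5.4). For every fixed $t\ge1$ there is a model consisting of total orders that requires
$$\min\Big\{\frac{R^2}{\alpha n},\ \frac{R}{(\alpha n)^{1/(t+1)}}\Big\}$$
probes per player. This holds for all $\alpha\le\alpha_t$, where $\alpha_1=1/2$ and $\alpha_t=\Omega(\log^{-t}R)$.

Conversely, a collaborative algorithm with $B$ probes per player yields a robust learner of cost $\lceil\alpha n\rceil B$. So for constant $\alpha\le1/2$, the number of players needed for polylogarithmic probe complexity lies between $R$ and $R^2$ in every model, where $R$ is the optimal one-player cost. (The constant in the error may change in the conversion.)

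Both ends of this range occur. Theorem 4.8 gives a linear speed-up for constant $\alpha$ whenever the disagreement coefficient of the model is $\tilde O(R)$. This covers the model of all total orders.

These results concern probes only. Our algorithms may use polynomially many rounds, and we do not bound their local computation.

**Related work** Drineas et al. [11] introduced the interactive setting. For binary grades with as many objects as players, Awerbuch et al. [8] handle $D=0$ with $O(\frac1\alpha\log n)$ probes. Alon et al. [5], Gilbert et al. [12], and Nisgav and Patt-Shamir [16] treat $D>0$. The last of these obtains $O(D)$ errors with $O(\frac1\alpha\log^3n)$ probes. For total orders with $m=n$, the bounds in [9] are $\tilde O(1/\alpha)$ for $D=0$ and $\tilde O(D^2/\alpha)$ for $D>0$. Sharing work when only a minority is reliable has also been studied in crowdsourcing [7,18] and in distributed data retrieval [6].

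The one-player problem is agnostic active learning; see [2] for rankings and [13] for the disagreement coefficient. The closest general result is that of Price and Zhou [17]. They give a one-player learner whose cost is within a factor $\log|\mathcal M|$ of optimal for every class $\mathcal M$. Their theorem, like its noiseless predecessor [14], bounds the loss of one generic algorithm against the best algorithm. In our setting the loss is incurred by every algorithm. We know of no earlier reduction from collaborative filtering to an arbitrary one-player learner, and of no earlier model in which the linear speed-up fails.

**Our techniques** An adaptive learner may concentrate its questions exactly where similar players differ. A player therefore cannot recognize her community by comparing her answers with the learner's transcript. We first convert the learner into one whose questions are spread out. This step combines an argument of [17] with the weighted majority algorithm [15], and it squares the cost.

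A group of players then answers the new learner's questions by voting, and a leader audits a small part of the transcript. Either the run has learned the leader's taste, or the audit expels a quarter of the group and none of her community. Pruning a crowd by trusted answers appears in [7], for labelers who are exactly right.

The lower bound hides which questions are spread out. It uses a cheat sheet in the spirit of [1] and a hidden correlation as in the light bulb problem [19].

**Organization** Section 2 contains the definitions. Section 3 treats exact agreement and Section 4 treats approximate agreement. Section 5 proves the lower bound, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Problem definition

**Instances** We have a set $P$ of $n$ players, a finite set $X$ of *questions*, and a set $\Sigma$ of at most four *answers*. For comparisons, $X$ is the set of pairs of objects and $\Sigma=\{-1,0,1,\perp\}$. Player $j$ has a fixed taste $v_j\in\Sigma^X$. A *user model* is a known nonempty set $\mathcal M\subseteq\Sigma^X$.

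**Distances and popularity** Each question $x$ has a known weight $\mu(x)>0$. Unit weights give the distance of [9]. For any function $w$ on $X$, we write $w(Y)=\sum_{x\in Y}w(x)$. Put
$$\Delta(u,v)=\{x:u(x)\ne v(x)\},\qquad \mathrm{dist}(u,v)=\mu(\Delta(u,v)).$$
The *community* of player $j$ consists of the players whose tastes are within distance $D$ of $v_j$. She is $(\alpha,D)$-*typical* if her community has at least $\alpha n$ members and $v_j$ is within distance $D$ of $\mathcal M$. When all tastes lie in $\mathcal M$, typical and popular mean the same thing. We assume $\alpha n\ge1$.

**Algorithms** An algorithm knows $\mathcal M$, $\alpha$ and $D$, and chooses probes using its coins and all earlier answers. It outputs a vector in $\Sigma^X$ for each player. Her *error* is the distance from this vector to her taste. The *probe complexity* is the largest number of probes made by one player.

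Throughout, the integer $\lambda$ is a sufficiently large constant times $\log(2nR)$, where $R$ is the cost of the given one-player algorithm. The notation $\tilde O$ hides powers of $\lambda$, and logarithms are to base 2. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\Omega(\lambda)}$ times a fixed polynomial in $n$, $\lambda$ and the costs of the procedures involved. We take union bounds over such events without comment. We also use the Chernoff bound for sampling without replacement and for sequences of events whose conditional probabilities are bounded.

### 2.2. User models

We measure a model by its difficulty for one player.

**Definition 2.1.** A *robust learner* for $\mathcal M$, with *cost* $R\ge1$ and *stretch* $c\ge1$, is a randomized algorithm that receives $r\ge0$, makes at most $R$ queries to a vector $f\in\Sigma^X$, and outputs $h\in\Sigma^X$. For every $v\in\mathcal M$ with $\mathrm{dist}(f,v)\le r$, it satisfies
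$$\Pr[\mathrm{dist}(h,v)\le cr]\ge2/3.$$

For $r=0$, some fixing of the coins identifies two thirds of $\mathcal M$ by a decision tree with at most $4^R$ leaves. Hence
$$\log|\mathcal M|\le 2R+1.\tag{1}$$

A robust learner is a prerequisite for collaboration.

**Theorem 2.2.** *Fix $n$ and $\alpha$. Suppose that for every $D\ge0$, some algorithm with probe complexity $B$ gives each $(\alpha,D)$-typical player error at most $cD$ with probability at least $2/3$. Then $\mathcal M$ has a robust learner of cost $\lceil\alpha n\rceil B$ and stretch $c+1$.*

**Proof.** Simulate the algorithm with $D=r$. Give $\lceil\alpha n\rceil$ players the taste $f$, and give the rest a fixed known taste. The former players are typical, and only their probes require queries. Return the output of the first of them. □

## 3. Exact agreement: algorithm Walk

In this section we show how a crowd evaluates an arbitrary decision tree. The procedure is used again in Section 4.

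### 3.1. Description

The input is a decision tree of depth at most $Q$, a group $G$ of players, and a threshold $k>0$. The *true leaf* of a player is the leaf to which her taste leads. The group starts at the root and follows the answers of a small sample of its members. The whole group probes a question only when the sample shows substantial disagreement on it. Such questions play the role of the controversial pairs in [9].

**Algorithm 3.1** Walk$(G,u)$: evaluate a decision tree from node $u$.

```
1: if u is a leaf, every member of G outputs u; return
2: let x be the question at u, and let p = min(1, λ/k)
3: each member of G probes x independently with probability p
4: let A be the set of answers given at least pk/2 times
5: if A = {a}, call Walk(G, the child of u for answer a)
6: if |A| ≥ 2, every member of G probes x; for each answer a given,
      call Walk({j ∈ G : v_j(x) = a}, the child of u for answer a)
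7: if A is empty, the members of G output nothing
```

### 3.2. Analysis

**Lemma 3.1.** *W.h.p., every player whose true leaf is shared by at least $k$ members of $G$ outputs that leaf, and every player makes $O(\lambda Q/k+\lambda+\min\{Q,|G|/k\})$ probes.*

**Proof.** Groups at the same depth are disjoint, so line 3 is executed at most $nQ$ times. W.h.p., in every execution, each answer held by at least $k$ members of the group is in $A$, and each answer in $A$ is held by at least $k/4$ members. This is immediate when $p=1$, and it follows from the Chernoff bound when $pk=\lambda$.

By the first property and induction on depth, any $k$ or more players with the same true leaf stay together and reach it. By the second, each execution of line 6 shrinks a player's group by at least $k/4$. She therefore probes in line 6 at most $\min\{Q,4|G|/k\}$ times. In line 3 she makes $O(pQ+\lambda)$ probes w.h.p. □

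**Theorem 3.2.** *Suppose that one player can identify any taste in $\mathcal M$ with $R$ probes and success probability $2/3$. Then, w.h.p., all $(\alpha,0)$-typical players can reconstruct their tastes exactly with probe complexity $\tilde O(\frac R{\alpha n}+\frac1\alpha)$.*

**Proof.** Draw $\lambda$ decision trees by fixing the coins of the one-player algorithm independently. Run Walk on each of them with $G=P$ and $k=\alpha n$. A typical player finds her true leaf in every tree, and w.h.p. most of these leaves name her taste. She outputs the majority. □

For example, a partial order of width $w$ on $m$ objects can be sorted with $O(m(w+\log m))$ comparisons [10]. Such tastes therefore cost $\tilde O(\frac{wm}{\alpha n}+\frac1\alpha)$ probes per player when $D=0$.

## 4. Approximate agreement: algorithm Audit

Fix $D>0$. We first show how a crowd can simulate learners of a special kind. We then show that every robust learner can be converted into one of that kind.

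### 4.1. Description

An *auditable learner* with cost $L$, block size $\tau\ge1$ and error $\rho$ makes at most $L$ queries to a vector $z\in\Sigma^X$. It returns at most $\lambda$ *candidates* in $\Sigma^X$ and exactly $\lambda$ *blocks*. A block is a set of at most $\tau$ questions, all of which were queried. For every $z$, we require the following.

- **(A1)** For each fixed $Y\subseteq X$ with $\mu(Y)\le2D$, w.h.p. at most $\lambda/500$ blocks meet $Y$.
- **(A2)** For each fixed $v\in\mathcal M$, w.h.p. either some candidate is within distance $\rho$ of $v$, or at least $\lambda/20$ blocks meet $\Delta(z,v)$.

Thus similar players agree on almost all blocks, while a failed run is contradicted on many blocks. Note that $z$ need not be close to $\mathcal M$.

We run the learner on the *vote* $z$ of a group $G$. When a question $x$ is first queried, we fill $\lambda$ *seats* with independent uniformly random members of $G$. They probe $x$, and $z(x)$ is their most frequent answer.

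A randomly chosen leader then audits the blocks. She cannot afford to read them herself, so a random panel helps her by running Walk. Each disagreement that she finds yields a *pin*, which is a question together with the answer she believes to be hers. Players who contradict many pins leave $G$.

The groups of different leaders may overlap and overload some players. A player who has held too many seats therefore retires from voting in the current phase. The retired players form the population of the next phase.

**Algorithm 4.1** Audit: reconstruct approximate tastes.

```
 1: k ← ⌈αn/(⌊log n⌋+1)⌉;  p ← min(1, λ/k + k/n);  P_1 ← P;  i ← 1
 2: while |P_i| ≥ k do                                    ▷ phase i
 3:    P_{i+1} ← ∅                                        ▷ retired players
 4:    choose min(|P_i|, ⌈λ|P_i|/k⌉) distinct random leaders from P_i
 5:    for each leader j do
 6:       G ← P_i \ P_{i+1}
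 7:       repeat λ times, stopping early if |G| < k       ▷ one iteration
 8:          run the learner on a fresh vote z of G; post the candidates
 9:          form a panel: j, and each player of P with probability p
10:          for each block S do
11:             the panel runs Walk, with threshold pk/4,
                   on the tree that reads all of S
12:             if j outputs a vector y ≠ z|S, choose x ∈ S with
                   y(x) ≠ z(x) and record the pin (x, y(x))
13:          all of G probe this iteration's pins; remove from G
                those who contradict more than 1/5 of them
14:          add to P_{i+1} everyone who has held more than 4λ³L/k
                seats in this phase;  G ← G \ P_{i+1}
15:    i ← i+1
16: each player selects one of the posted candidates      ▷ see text
```

Line 16 is a standard elimination (cf. [5,17]). While two of her remaining candidates are more than $4(\rho+D)$ apart, the player probes $\lambda$ random questions on which they differ, drawn in proportion to $\mu$. She discards the candidate that agrees with her less often. At the end she outputs any survivor.

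### 4.2. Analysis

Fix a typical player. Let $C$ be her community, and let $v\in\mathcal M$ be within distance $D$ of her taste. Then $|C|\ge k$, and every member of $C$ is within distance $2D$ of $v$.

**Lemma 4.1.** *Consider an iteration whose leader belongs to $C$. W.h.p., either it posts a candidate within distance $\rho$ of $v$, or line 13 removes at least a quarter of $G$ and no member of $C$.*

**Proof.** We may imagine that the seats for all questions are filled in advance. Then $z$ is independent of the learner's coins, so (A1) and (A2) apply. W.h.p. we have the following.

1. Every member of $C$ differs from $v$ on at most $\lambda/500$ blocks.
2. The set $C'$ of community members in the panel has size at least $pk/2$.
3. For each queried $x$, no answer other than $z(x)$ is held by more than $3/5$ of $G$.

The first statement is (A1), and the other two are Chernoff bounds. For the third, note that the seats for $x$ are independent of the decision to query $x$.

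Call a block *clean* if the leader and at least half of $C'$ agree with $v$ on all of it. By statement 1 and averaging, at most $\lambda/500+2\lambda/500$ blocks are not clean. On a clean block $S$, at least $pk/4$ panel members share the leader's true leaf. By Lemma 3.1 she outputs $v|_S$.

Suppose that no candidate is within distance $\rho$ of $v$. By (A2), the number of pins, counted with multiplicity, is at least
$$\lambda/20-3\lambda/500=22\lambda/500.$$
Pins from clean blocks agree with $v$. A member of $C$ therefore contradicts at most $3\lambda/500+\lambda/500$ pins. This is less than a fifth of them, so she is not removed.

Every pin differs from $z$, so by statement 3 it is contradicted by at least $2/5$ of $G$. If a fraction $\phi$ of $G$ is removed, then $\phi+(1-\phi)/5\ge2/5$. Hence $\phi\ge1/4$. □

**Lemma 4.2.** *We always have $|P_{i+1}|\le|P_i|/2$. W.h.p., some posted candidate is within distance $\rho$ of $v$.*

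**Proof.** Phase $i$ has at most $2\lambda|P_i|/k$ leaders, $\lambda$ iterations per leader, and $\lambda L$ seats per iteration. It thus fills at most $2\lambda^3L|P_i|/k$ seats. By line 14, at most half of $P_i$ retires.

Extend the sequence $P_1,P_2,\dots$ by empty sets. The differences $P_i\setminus P_{i+1}$ partition $P$, and at most $\lfloor\log n\rfloor+1$ of them are nonempty. So for some $i$, the set $C_i=C\cap(P_i\setminus P_{i+1})$ has at least $k$ members. In particular, phase $i$ is executed.

W.h.p., every phase whose population contains $k$ members of $C$ has a leader in $C$. Consider such a leader in phase $i$, and suppose that none of her iterations posts a candidate within distance $\rho$ of $v$. The members of $C_i$ do not retire in this phase, and by Lemma 4.1 they are never removed from her group. Her group therefore keeps at least $k$ members for all $\lambda$ iterations. But it shrinks by a factor of $3/4$ in each iteration, and $(3/4)^\lambda n<1$. This is a contradiction. □

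**Lemma 4.3.** *W.h.p., every player makes $\tilde O(L/k+\tau n/k^2+n/k)$ probes.*

**Proof.** Since $\sum_i|P_i|\le2n$, there are $\tilde O(n/k)$ iterations and candidates in total. So lines 13 and 16 cost each player $\tilde O(n/k)$ probes.

In one execution of line 8, a player holds $O(\lambda L/k+\lambda)$ seats w.h.p., because $|G|\ge k$. By the retirement rule, she holds $\tilde O(L/k+1)$ seats over all phases.

It remains to consider line 11. W.h.p., every panel has $O(pn)$ members, and every player sits on $\tilde O(1+pn/k)$ panels, including those that she leads. By Lemma 3.1, each panel costs her $\tilde O(\tau/(pk)+\min\{\tau,n/k\})$ probes. Since $p\ge k/n$,
$$\Big(1+\frac{pn}k\Big)\frac{\tau}{pk}\le\frac{2\tau n}{k^2}.$$
Since $pn/k\le1+\lambda n/k^2$,
$$\Big(1+\frac{pn}k\Big)\min\Big\{\tau,\frac nk\Big\}\le\frac{2n}k+\frac{\lambda\tau n}{k^2}.\qquad\square$$

**Theorem 4.4.** *Given an auditable learner with parameters $L,\tau,\rho$, Algorithm Audit w.h.p. gives every typical player error at most $5(\rho+D)$, with probe complexity*
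$$\tilde O\Big(\frac{L+\tau/\alpha}{\alpha n}+\frac1\alpha\Big).$$

**Proof.** By Lemma 4.2, some candidate $h$ is within distance $\rho+D$ of the player's taste. In each contest involving $h$, it agrees with her on more than $3/4$ of the weight of the disputed questions. So w.h.p. $h$ survives, and every other survivor is within distance $4(\rho+D)$ of it. The probe bound is Lemma 4.3. □

We now construct an auditable learner. Let $w:X\to[0,\infty)$ satisfy $w(X)\le\tau$, where $\tau$ is an integer. To *draw a block from $w$*, make $\tau$ independent trials. Each trial picks $x$ with probability $w(x)/\tau$, and picks nothing with the remaining probability. For every $Y\subseteq X$, the resulting set $S$ satisfies
$$1-e^{-w(Y)}\le\Pr[S\cap Y\ne\emptyset]\le w(Y).\tag{2}$$

The next lemma is a pointwise version of the argument by which Price and Zhou [17] extract a query distribution from an optimal learner.

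**Lemma 4.5.** *Suppose that $\mathcal M$ has a robust learner of cost $R$ and stretch $c$. For every $h\in\Sigma^X$ and $r>0$, there are $w:X\to[0,\infty)$ and $\hat h\in\mathcal M$ such that*

- *$w(X)\le6R$, and $w(x)\le\mu(x)/r$ for all $x$;*
- *every $v\in\mathcal M$ with $\mathrm{dist}(v,\hat h)>2cr$ satisfies $w(\Delta(h,v))\ge1$.*

**Proof.** Let $\pi(x)$ be the probability that the learner queries $x$ when it is run on $h$ with radius $r$. Put $w(x)=\min\{6\pi(x),\mu(x)/r\}$. The first property follows because $\pi(X)\le R$.

Suppose that $v\in\mathcal M$ has $w(\Delta(h,v))<1$. Let $Y$ consist of those $x\in\Delta(h,v)$ with $w(x)=\mu(x)/r$, and let $Z=\Delta(h,v)\setminus Y$. Then $\mu(Y)<r$ and $\pi(Z)<1/6$. Let $f$ equal $h$ on $Y$ and $v$ elsewhere. Then $\mathrm{dist}(f,v)<r$ and $\Delta(f,h)=Z$.

With the same coins, the runs on $f$ and on $h$ coincide unless the run on $h$ queries $Z$. So the output on $h$ is within distance $cr$ of $v$ with probability greater than $2/3-1/6=1/2$. It follows that any two such vectors $v$ are within distance $2cr$ of each other. Let $\hat h$ be one of them, or any member of $\mathcal M$ if there is none. □

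**Lemma 4.6.** *A robust learner of cost $R$ and stretch $c$ yields an auditable learner with $L=O(R(\log|\mathcal M|+\lambda))$, $\tau=6R$ and $\rho=4000cD$.*

**Proof.** Put $r=2000D$ and $T=30\lceil\log|\mathcal M|\rceil+\lambda$. Give every member of $\mathcal M$ mass 1. In step $t=1,\dots,T$, do the following.

1. For each $x$, let $h_t(x)$ be the answer supported by the largest mass.
2. Obtain $w_t$ and $\hat h_t$ from Lemma 4.5 applied to $h_t$. This needs no queries. Draw a block $S_t$ from $w_t$ and query it.
3. If $z(x)\ne h_t(x)$ for some $x\in S_t$, choose one such $x$ and halve the mass of every $u\in\mathcal M$ with $u(x)\ne z(x)$. Call this an *update*.

Return $S_t$ and $\hat h_t$ for $\lambda$ distinct steps, chosen uniformly and independently of the run.

For (A1), condition on the chosen steps. By (2), in each of them the block meets $Y$ with conditional probability at most $2D/r=1/1000$. The Chernoff bound applies.

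For (A2), call step $t$ *good* if $\mathrm{dist}(\hat h_t,v)\le\rho$, and *wrong* if $S_t$ meets $\Delta(z,v)$. Let $N_g$, $N_w$ and $N_u$ count the good steps, the wrong steps and the updates. An update halves at least half of the total mass, and the mass of $v$ is halved only in wrong steps. Therefore
$$2^{-N_w}\le|\mathcal M|(3/4)^{N_u},\qquad\text{so}\qquad N_u\le3N_w+3\log|\mathcal M|\le3N_w+T/10.$$

In a step that is not good, $S_t$ meets $\Delta(h_t,v)$ with conditional probability at least $1-1/e$. So w.h.p. at least $T/2$ steps are good or have this property. A step with this property is wrong or makes an update. Hence
$$T/2\le N_g+N_w+N_u\le N_g+4N_w+T/10.$$
The number of steps that are good or wrong is thus at least $T/10$: counting steps that are both only among the wrong ones leaves this inequality valid. W.h.p., at least $\lambda/20$ of the returned steps are good or wrong. This proves (A2). □

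We can now state the main upper bound.

**Theorem 4.7.** *Let $\mathcal M$ be any user model with a robust learner of cost $R$ and stretch $c$. For all $n$, $\alpha$ and $D>0$, there is an algorithm that w.h.p. gives every $(\alpha,D)$-typical player error $O(cD)$, with probe complexity*
$$\tilde O\Big(\min\Big\{R,\ \frac{R^2}{\alpha n}+\frac1\alpha\Big\}\Big).$$

**Proof.** A player can always run the learner $\lambda$ times by herself with $r=D$, and select among the outputs as in line 16 with $\rho=cD$. This costs $\tilde O(R)$ probes, and it settles the case $1/\alpha>R$.

If $1/\alpha\le R$, apply Theorem 4.4 to the learner of Lemma 4.6. By (1), we have $L+\tau/\alpha=\tilde O(R^2)$. □

Many models have cheaper auditable learners. For $V\subseteq\mathcal M$, let $\mathrm{DIS}(V)$ be the set of questions on which $V$ is not unanimous. The *disagreement coefficient* [13] is the least $\theta\ge1$ such that
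$$\mu\big(\mathrm{DIS}(\{u\in\mathcal M:\mathrm{dist}(u,v)\le r\})\big)\le\theta r\qquad\text{for all }v\in\mathcal M,\ r>0.$$

**Theorem 4.8.** *For constant $c$, the guarantee of Theorem 4.7 can also be achieved with probe complexity $\tilde O(\frac{R+\theta/\alpha}{\alpha n}+\frac1\alpha)$. Here $\tilde O$ also hides powers of $\log(2\theta)$ and $\log(2+\mu(X)/D)$.*

The proof is in Appendix A.

Consider, for example, all strict total orders on $m$ objects. Reversing a pair whose positions differ by more than $r$ takes more than $r$ inversions, so $\theta\le m$. On any tournament, Quicksort makes $O(m\log m)$ comparisons in expectation [4], and its expected number of backward arcs is at most three times the minimum [3]. By Markov's inequality, it gives a robust learner of cost $O(m\log m)$ and constant stretch. So $\tilde O(\frac m{\alpha^2n}+\frac1\alpha)$ probes suffice for every $D\ge1$.

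## 5. The case of a hardest model

In this section we show that the square in Theorem 4.7 cannot be removed. We first use weighted questions, called *cells*, whose answers are strings of polylogarithmic length. At the end we encode the cells by comparisons.

The idea is as follows. Finding a *pointer* takes about $q$ probes, and a pointer leads to one bit in each of about $q$ *threads*. Most threads are light, so similar players may differ on them freely. A few hidden threads are heavy, and their bits form a recognizable pattern. A lone player reads all the threads and recognizes the pattern. A crowd must either have one player read several heavy threads by chance, or collect about $q$ pointers before it can tell which threads are heavy.

### 5.1. Preference model

Fix $t\ge1$, and let $q$ be a large power of 2. Choose a power of two $\kappa=\Theta(\log q)$ with $q^{t+2}\kappa^te^{-0.32\kappa}\le1/4$. Put
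$$s=2(t+5)\log q,\qquad W=2^s,\qquad K=100\kappa s(q+1),\qquad \mathbb F=GF(W^3).$$

**Threads and indices** Identify $[\kappa]$ with $\kappa$ points of $GF(q)$. The set of *threads* is $\mathcal T=[\kappa]\times GF(q)$. An *index* $I\subseteq\mathcal T$ is the graph on $[\kappa]$ of a polynomial over $GF(q)$ of degree at most $t+1$. There are $q^{t+2}$ indices. Any $t+1$ distinct threads lie in a uniformly random index with probability at most $q^{-(t+1)}$.

Let $E\subseteq\{0,1\}^\kappa$ be the linear space obtained by evaluating the polynomials of degree less than $t$ over $GF(\kappa)$ at all points, and keeping one fixed bit of each value. Any $t$ coordinates of a uniform member of $E$ are independent and uniform. We have $|E|\le\kappa^t$, and $|E|=2$ when $t=1$.

Each index $I$ will have a *pattern* $y_I\in\{0,1\}^\kappa$. A string $b\in\{0,1\}^{\mathcal T}$ *matches* $I$ if $b|_I$ is within Hamming distance $\kappa/10$ of the coset $y_I+E$.

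Each thread $i$ will have a *label* $\sigma_i\in[100\kappa]^s$. For $l\in[s]$ and $e\in[100\kappa]$, put $\chi_I(l,e)=1$ if $e=\sigma_i(l)$ for some $i\in I$, and $\chi_I(l,e)=0$ otherwise.

**Lemma 5.1.** *The patterns and labels can be chosen so that*

*(a) every string matches fewer than $\kappa q$ indices;*

*(b) whenever $i\notin I$, fewer than $s/2$ positions $l$ have $\chi_I(l,\sigma_i(l))=1$.*

**Proof.** Choose them all independently and uniformly. By Hoeffding's inequality, a fixed string matches a fixed index with probability at most $|E|e^{-0.32\kappa}$, independently for different indices. So it matches at least $\kappa q$ indices with probability at most $4^{-\kappa q}$. There are only $2^{\kappa q}$ strings.

For fixed $i\notin I$, each position has $\chi_I(l,\sigma_i(l))=1$ independently with probability at most $1/100$. So (b) fails for this pair with probability at most $2^s100^{-s/2}=5^{-s}$. There are at most $\kappa q^{t+3}=o(5^s)$ pairs. □

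**Seeds and pointers** A *seed* consists of three polynomials over $\mathbb F$ of degree less than $K$. By evaluating them and truncating the values, we obtain three functions
$$g:\{0,1\}^s\to[q],\qquad \mathrm{tag}:\{0,1\}^s\to[q^3],$$
$$F:[q^3]\times[s]\times[100\kappa]\times\{0,1\}\to\mathbb F.$$
For a uniform seed, these functions are independent of each other, and each has $K$-wise independent uniform values.

Given an index $I$ and a seed, each *row* $u\in\{0,1\}^s$ has a *pointer* $p_u\in\mathbb F^{[s]\times[100\kappa]}$ and an *address* $a_i(u)$ in each thread $i$:
$$p_u(l,e)=F\big(\mathrm{tag}(u),\,l,\,e,\,u_l\cdot\chi_I(l,e)\big),\qquad a_i(u)=\sum_{l=1}^s p_u(l,\sigma_i(l)).$$
The addresses can be computed from the pointer alone.

The seed is *valid* for $I$ if $a_i$ is injective for every $i\in I$. If $i\in I$ and $u\neq u'$, then some argument of $F$ occurs exactly once in $a_i(u)-a_i(u')$, so this difference is uniform. A uniform seed is therefore invalid with probability at most $\kappa W^2/|\mathbb F|=o(1)$.

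**Tastes** A taste is specified by an index $I$, a valid seed, and a string $b\in\{0,1\}^{\mathcal T}$ with $b|_I\in y_I+E$. There are three kinds of cells. A cell is blank unless stated otherwise.

- *Table cells* $(u,e)\in\{0,1\}^s\times[q]$ have weight $\kappa$. The cell $(u,g(u))$ holds $p_u$.
- *Thread cells* $(i,y)\in\mathcal T\times\mathbb F$ have weight 1. Every cell of the form $(i,a_i(u))$ holds $b(i)$.
- Each index has a *sheet* of $W$ cells of weight $\kappa$, one for each of $W$ fixed points of $\mathbb F$. The sheet of $I$ holds the values of the three seed polynomials at these points.

For $i\notin I$, Lemma 5.1(b) shows that $a_i(u)$ depends only on $\mathrm{tag}(u)$ and on fewer than $s/2$ bits of $u$. So the nonblank cells of all threads outside $I$ have total weight at most
$$D_0:=\kappa q\cdot q^3\cdot2^{s/2}\le\frac{\kappa W}{8q}.\tag{3}$$
Two tastes with the same index, the same seed and the same $b|_I$ are thus within distance $D_0$. Tastes with different indices differ on two whole sheets, so they are at least $2\kappa W$ apart.

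### 5.2. Analysis

**Lemma 5.2.** *This model has a robust learner of stretch $4000$ that reads $q\cdot\mathrm{polylog}(q)$ cells.*

**Proof.** The nonblank cells of a taste have total weight at most $4\kappa W$. If $r\ge\kappa W/1000$, output the blank vector.

Otherwise, let $f$ be within distance $r$ of the taste given by $I$, a seed and $b$. Call a cell *corrupted* if $f$ differs from that taste on it. At most $W/1000$ table cells and at most $W/1000$ sheet cells are corrupted. The learner has four steps.

*Finding a pointer.* Sample $10q$ random table cells and keep the first nonblank one. Call a row *sound* if its pointer cell is uncorrupted and at most $\kappa/10$ of the cells $(i,a_i(u))$ with $i\in I$ are corrupted. By validity, different rows use different cells in these threads. So at most $W/1000+W/100$ rows are unsound. Between $0.999W$ and $1.001W$ table cells of $f$ are nonblank. Hence we obtain the true pointer of a sound row with probability at least $0.98$.

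*Finding the index.* Read the addressed cell in every thread, and treat any value that is not a bit as 0. The resulting string matches $I$, and it matches fewer than $\kappa q$ indices in all. Sample $O(\log q)$ cells from the sheet of each matched index. With probability $1-o(1)$, the index $I$ is the only one for which most samples are nonblank.

*Finding the seed.* Read $10K$ distinct random cells of the sheet of $I$. By Markov's inequality, at most $K$ of them are corrupted with probability at least $0.99$. Distinct polynomials of degree less than $K$ agree on fewer than $K$ points, so this determines the seed.

*Finding the bits.* We now know the table, the sheets, and the positions of all nonblank thread cells. In each thread, estimate $b(i)$ by the majority over $O(\log q)$ of these positions, chosen uniformly. With probability $1-o(1)$, we err only on threads in which at least a third of these positions are corrupted. The total error is then at most $3r$. □

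Now consider the following random instance with $n'$ players. Choose $I$ and the seed uniformly, common to all players. Independently for each player $j$, choose $b_j$ uniformly subject to $b_j|_I\in y_I+E$. The cells are defined as above even if the seed is invalid.

**Lemma 5.3.** *Suppose that each player reads at most $B$ cells and then names at most one index, where*
$$n'B\le q^2/100\qquad\text{and}\qquad n'(B/q)^{t+1}\le1/100.\tag{4}$$
*Then the probability that at least $n'/|E|$ players name $I$ is at most $0.01+o(1)$.*

**Proof.** Fix the coins of the algorithm. A row is *found* when some player first reads its pointer. We compare the real execution with two others.

In the *censored* execution, table probes are answered truthfully and sheet probes are answered blank. A probe of the thread cell $(i,y)$ by player $j$ returns $b_j(i)$ if $y=a_i(u)$ for some found row $u$, and blank otherwise. The execution halts if $q$ rows are found or if two found rows have the same tag.

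The *ideal* execution is like the censored one, but it ignores tags. Each found row receives an independent uniform pointer, and all the bits $b_j(i)$ are independent and uniform. Its transcript is independent of $I$.

*The ideal execution.* We bound the probabilities of three events.

Let $E_1$ be the event that $q$ rows are found. Fix the pointers and the bits. Once we specify the $q$ times at which rows are found, the transcript up to the last of them is determined. So are $q$ table cells, in distinct rows, that must all be nonblank. Since $g$ is $q$-wise independent,
$$\Pr[E_1]\le\binom{n'B}{q}q^{-q}\le(e/100)^q.$$

Let $E_2$ be the event that some player receives bits from more than $t$ threads of $I$. Since $I$ is independent of the transcript,
$$\Pr[E_2]\le n'B^{t+1}q^{-(t+1)}\le0.01.$$

Let $E_3$ be the event that the sheet of $I$ is probed or that at least $n'/|E|$ players name $I$. At most $n'B$ sheets are probed, and at most $|E|$ indices are named that often. So
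$$\Pr[E_3]\le(n'B+|E|)/q^{t+2}=o(1).$$

*From ideal to censored.* Condition on $I$ and $g$. The censored execution evaluates $\mathrm{tag}$ at no more than $q$ points and $F$ at no more than $100\kappa sq$ points. Up to $K$ adaptive evaluations of a $K$-wise independent function are distributed as those of a truly random function. So two found rows share a tag with probability at most $q^2/q^3$. Until that happens, the pointers are independent and uniform. Until $E_2$ happens, the revealed bits are independent and uniform too, by the choice of $E$.

The two executions can therefore be coupled to agree until a tag collision or $E_2$ occurs. Hence, with probability at least $0.99-o(1)$, the censored execution does not halt early and avoids $E_3$.

*From censored to real.* On that event, the real execution can differ from the censored one only if some nonblank thread cell is answered blank. Fix a time and a row $u$. Run the censored execution up to that time, and suppose that it is about to answer a probe $(i,y)$ with blank. Now evaluate $\mathrm{tag}(u)$ and the $s$ values of $F$ that make up $a_i(u)$. Each of these two functions has still been evaluated at most $K$ times.

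If all $s$ arguments of $F$ were evaluated earlier, they all come from the unique found row $u'$ with $\mathrm{tag}(u')=\mathrm{tag}(u)$. In that case $a_i(u)=a_i(u')\ne y$. Otherwise $a_i(u)$ is uniform given the past, and it equals $y$ with probability $1/|\mathbb F|$. Summing over times and rows, a nonblank thread cell is answered blank with probability at most $q^2W/|\mathbb F|=o(1)$. □

**Theorem 5.4.** *Fix $t\ge1$. For infinitely many $R$, there are a model $\mathcal M$ of total orders on $R^{O(1)}$ objects, with unit weights, and a number $D\ge1$ with the following properties.*

*(i) $\mathcal M$ has a robust learner of cost $R$ whose stretch is an absolute constant.*

*(ii) Let $\alpha\le\alpha_t$, where $\alpha_1=1/2$ and $\alpha_t=\Omega(\log^{-t}R)$. Suppose that, whenever all tastes lie in $\mathcal M$, an algorithm gives all $(\alpha,D)$-popular players error at most $\sqrt R\,D$ with probability at least $1/2$. Then its probe complexity is at least*
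$$\frac1{\mathrm{polylog}(R)}\cdot\min\Big\{\frac{R^2}{\alpha n},\ \frac R{(\alpha n)^{1/(t+1)}}\Big\}.$$

**Proof.** Encode the possible contents of a cell by a binary code of length $\ell=\mathrm{polylog}(q)$ and minimum distance at least $\ell/4$. Such a code exists by the Gilbert–Varshamov bound. Repeat the codeword of a cell as many times as its weight. A taste becomes a string of $N=q^{O(1)}$ bits, and every distance is multiplied by a factor between $\ell/4$ and $\ell$.

Represent this string by the total order obtained from $1,2,\dots,2N$ by swapping $2i-1$ and $2i$ whenever bit $i$ is 1. This preserves distances. Each comparison either has a fixed answer or reveals one bit.

For (i), run the learner of Lemma 5.2. To read a cell, probe all its bits and decode to the nearest repeated codeword. A cell of weight $\omega$ is decoded wrongly only if at least $\omega\ell/8$ of its bits are corrupted. So noise $r$ becomes noise at most $8r/\ell$ on cells, and the encoded output has error at most $32000r$. The cost is $R=q\cdot\mathrm{polylog}(q)$. In particular, $q\ge\sqrt R$ for large $q$.

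For (ii), put $D=\ell D_0$, $\alpha_t=1/|E|$ and $n'=\lceil\alpha n|E|\rceil\le n$. Give $n'$ players the random tastes of Lemma 5.3. Give the others a fixed known taste in $\mathcal M$, so that their probes reveal nothing. With probability $1-o(1)$ the seed is valid, and then all tastes lie in $\mathcal M$. At least $n'/|E|\ge\alpha n$ of the $n'$ players have the same $b_j|_I$, and these players are $(\alpha,D)$-popular.

Let a player name the index $I'$ if her output is within distance $qD$ of some taste with index $I'$. By (3), $qD\le\kappa W\ell/8$, whereas tastes with different indices are at least $\kappa W\ell/2$ apart. So she names at most one index. If the algorithm succeeds, at least $n'/|E|$ of the $n'$ players name $I$.

A comparison can be simulated by reading one cell. By Lemma 5.3, the probe complexity $B$ must therefore violate (4), that is,
$$B>\min\Big\{\frac{q^2}{100n'},\ \frac q{(100n')^{1/(t+1)}}\Big\}.$$
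Since $n'\le2\kappa^t\alpha n$, the bound follows. □

**Corollary 5.5.** *For $t=1$ and $\alpha=1/2$, this model requires $\tilde\Omega(R^2)$ players for polylogarithmic probe complexity. For every fixed $t$ and $\alpha\le\alpha_t$, the term $R^2/(\alpha n)$ in Theorem 4.7 is optimal up to polylogarithmic factors once $\alpha n\ge R^{1+1/t}$. When $\alpha n\le R$, the probe complexity is $\tilde\Omega(R^{1-1/(t+1)})$.*

By Theorem 3.2, in the same model, $R$ players with *identical* tastes need only $\tilde O(1/\alpha)$ probes each.

## 6. Conclusions and open problems

Collaborative filtering is possible in every user model that one player can learn robustly. Under exact agreement, a community divides the one-player cost $R$ among its members. Under approximate agreement it divides at most $\tilde O(R^2)$, and some families of total orders force this amount.

Our bound is tight over all models, but not for each model separately. It would be interesting to find a parameter that locates a given model between $R$ and $R^2$. Theorem 4.8 gives only a sufficient condition for the lower end.

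For $\alpha=1/2$ and $n\ll R^2$, the worst-case probe complexity lies between $R/\sqrt n$ and $\min\{R,R^2/n\}$, up to logarithmic factors, and we do not know its value. We also leave open whether the reduction can preserve computational efficiency, and whether it can tolerate players who lie adaptively.

## Appendix A. Models with a small disagreement coefficient

**Proof of Theorem 4.8.** By Theorem 4.4, it suffices to construct an auditable learner with $L=\tilde O(R+\theta)$, $\tau=\tilde O(\theta)$ and $\rho=O(cD)$.

Put $r=2000D$. Let $J\ge1$ be least with $2^Jr\ge\mu(X)$, and put $r_i=2^{J-i}r$. Enlarge $\lambda$ to a sufficiently large multiple of $\log(2nR\theta J)$. Start from an arbitrary vector $h_0$. For $i=1,\dots,J$, let
$$V_i=\{u\in\mathcal M:\mathrm{dist}(u,h_{i-1})\le3cr_{i-1}\},\qquad Z_i=\mathrm{DIS}(V_i).$$
The set $V_i$ has diameter at most $12cr_i$, so $\mu(Z_i)\le12c\theta r_i$. Let $f_i$ equal $z$ on $Z_i$ and the common value of $V_i$ elsewhere. If $V_i$ is empty, let $f_i$ be any fixed vector.

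Run the robust learner $\lambda$ times on $f_i$ with radius $r_i$. Let $h_i$ be an output that is within distance $2cr_i$ of more than half of the outputs, or any output if there is none. If $v\in\mathcal M$ and $\mathrm{dist}(f_i,v)\le r_i$, then w.h.p. most outputs are within distance $cr_i$ of $v$, and so $\mathrm{dist}(h_i,v)\le3cr_i$.

Finally, put $w(x)=\max\{\mu(x)/r_i:x\in Z_i\}$, with $w(x)=0$ if $x$ lies in no $Z_i$. Then $w(X)\le\tau:=\lceil12c\theta J\rceil$. Draw $\lambda$ independent blocks from $w$, query them, and return them together with the candidate $h_J$.

Property (A1) follows from (2), because $w(x)\le\mu(x)/r$. For (A2), fix $v\in\mathcal M$. If $\mathrm{dist}(f_i,v)\le r_i$ for all $i$, then w.h.p. $h_J$ is within distance $\rho:=3cr$ of $v$. Otherwise, take the first $i$ for which this inequality fails. W.h.p. $v\in V_i$, so $f_i$ agrees with $v$ outside $Z_i$. Hence $\mu(Z_i\cap\Delta(z,v))>r_i$, and $w(\Delta(z,v))>1$. By (2), each block meets $\Delta(z,v)$ with probability at least $1-1/e$. This proves (A2). □
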